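# Asymptotically uniformly most powerful tests for multivariate shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a shape constraint can be tested with the power available to someone who knows the alternative. The model is Gaussian white noise of known variance on a cube of any dimension. The constraint is a strictly feasible linear matrix inequality $Lf\succeq0$ in the derivatives of $f$, such as coordinatewise monotonicity or convexity. Near a smooth null function $f_0$ there is a dichotomy. If $\det Lf_0$ has no zero of infinite order, one randomized test, with finite-sample level $\alpha$ over the whole null, asymptotically attains the Neyman–Pearson power envelope uniformly on a $C^\infty$ neighbourhood. Otherwise every valid test has power at most about $\alpha$ at nearby alternatives where the envelope is close to one. For constant-coefficient constraints of pure order $m$, when the zeros of $\det Lf_0$ are interior and nondegenerate, the envelope is attainable on a $C^s$ neighbourhood if and only if $s>m+2$, in every dimension. At such points, multiscale tests calibrated at the flat function lose a factor of at least order $(\log n)^{1/2}$. The envelope also shows that some published powers of Bayesian tests for monotonicity are incompatible with their nominal level.

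## 1 Introduction

Tests of monotonicity, convexity and related restrictions are plentiful; see Hall and Heckman (2000), Dümbgen and Spokoiny (2001), Baraud et al. (2005) and Akakpo et al. (2014). Scott, Shively and Walker (2015) compared their Bayes factors with several such tests, after calibrating each at the flat function. No method won on every curve. On a steep curve with a shallow dip, their tests had power as high as 92%, against 1% and 4% for two multiscale tests. The comparison raises two questions. How much power can a valid test have against a given curve? And can a single test have that much power against all nearby curves at once?

The first question has a classical answer, the Neyman–Pearson envelope. This paper answers the second. One might expect a negative answer, since near a fixed null point any test has appreciable local power in only finitely many orthogonal directions (Janssen, 2000). That argument does apply at the flat function. At most other smooth points on the boundary of a shape constraint, it does not.

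Our principal result, Theorem 2, covers every strictly feasible constraint $Lf\succeq0$, where $L$ is a matrix-valued linear differential operator with smooth coefficients. The envelope is attainable on some $C^\infty$ neighbourhood of a smooth null function $f_0$ exactly when $\det Lf_0$ has no zero of infinite order. Theorem 3 finds the exact smoothness needed at nondegenerate interior zeros. It is more than three derivatives for monotonicity and more than four for convexity, whatever the dimension.

The test itself is simple. It estimates $f$ from a vanishing fraction of the information, and uses the rest to test the projection of this estimate onto the null against the estimate itself. Its level requires no smoothness. The difficulty lies in proving that nothing is lost, because projection onto a multivariate shape constraint has no explicit form.

Throughout, we observe
$$Y(g)=\langle f,g\rangle+\sigma n^{-1/2}W(g),\qquad g\in H,$$
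where $W$ is standard white noise on a separable Hilbert space $H$ and $\sigma$ is known. The null hypothesis is a closed convex cone $\mathcal C\subset H$. Fix $\alpha\in(0,1)$, and call a sequence of tests $\phi_n$ *valid* if $\limsup_n\sup_{g\in\mathcal C}E_g\phi_n\le\alpha$. Let $\beta_n(f)$ be the greatest power at $f$ among all tests of level $\alpha$. The *regret* on a set $\mathcal A$ is
$$R_n(\phi,\mathcal A)=\sup_{f\in\mathcal A\setminus\mathcal C}\{\beta_n(f)-E_f\phi_n\}_+ .$$
A valid sequence with vanishing regret is asymptotically uniformly most powerful on $\mathcal A$. No invariance or unbiasedness is imposed on its competitors.

Two lines of work are closest to ours. The first studies worst-case separation. It includes Dümbgen and Spokoiny (2001), Juditsky and Nemirovski (2002) and Baraud et al. (2005), and on the Bayesian side Salomond (2018) and Chakraborty and Ghosal (2021). The second gains power by discounting regions where the constraint is slack, as in Chetverikov (2019) and Fang and Seo (2021). For conditional moment inequalities, Armstrong (2015) found the local rate at quadratic contact points that corresponds to $m=0$ below. These papers establish size, rates, minimax constants or the local power of particular statistics. We match the best possible test at each alternative separately, and characterize when this can be done. For a sequential treatment of monotone distributions, see Wang and Ramdas (2026).

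## 2 Projection tests

Let $P$ be the projection onto $\mathcal C$, let $D(f)=\|f-Pf\|$, and let
$$\mathcal C^\circ=\{v:\langle v,g\rangle\le0\text{ for all }g\in\mathcal C\}$$
be the polar cone. Put $u(f)=(f-Pf)/D(f)$ for $f\notin\mathcal C$, and $u(f)=0$ otherwise. Moreau's decomposition gives $u(f)\in\mathcal C^\circ$, $\langle u(f),Pf\rangle=0$ and
$$D(f)=\langle u(f),f\rangle=\max\{\langle v,f\rangle:v\in\mathcal C^\circ,\ \|v\|\le1\}.\tag{1}$$
Write $z=\Phi^{-1}(1-\alpha)$. The next fact is classical; see Goldenshluger et al. (2015).

**Proposition 1.** *For $f\notin\mathcal C$, $\ \beta_n(f)=\Phi\{n^{1/2}D(f)/\sigma-z\}$.*

*Proof.* The most powerful test of $Pf$ against $f$ rejects when $n^{1/2}Y\{u(f)\}>\sigma z$, and has the stated power. It has level $\alpha$ on all of $\mathcal C$ because $u(f)\in\mathcal C^\circ$. ∎

To imitate this test, take an independent copy $W'$ of $W$ and a number $a_n>0$, and form
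$$U=Y+a_n\sigma n^{-1/2}W',\qquad V=Y-a_n^{-1}\sigma n^{-1/2}W'.$$
These processes are independent. Compute a pilot estimate $\hat f$ from $U$, and set $\hat u=u(\hat f)$. The *projection test* rejects when
$$n^{1/2}V(\hat u)>z\sigma(1+a_n^{-2})^{1/2}.$$
If $\hat u=0$, it rejects with probability $\alpha$. In the results below, this convention matters only at alternatives whose envelope tends to $\alpha$.

Choosing a test on one part of the data and applying it to another goes back at least to Cox (1975). Recent versions include Wasserman et al. (2020) and Lundborg et al. (2024). The Gaussian split is the one studied by Rasines and Young (2023).

**Proposition 2.** *The projection test has level $\alpha$ for every $n$ and every pilot. Its regret on $\mathcal A$ tends to zero if $a_n\to\infty$ and, uniformly over $f\in\mathcal A$,*
$$\langle u(f)-\hat u,\ f-\hat f\rangle=o_P\{D(f)+n^{-1/2}\}.\tag{2}$$

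*Proof.* Given $U$, the rejection probability is
$$\Phi\left\{\frac{n^{1/2}\langle\hat u,f\rangle}{\sigma(1+a_n^{-2})^{1/2}}-z\right\},$$
which is at most $\alpha$ for $f\in\mathcal C$. By (1), $\langle u(f),\hat f\rangle\le\langle\hat u,\hat f\rangle$. Hence
$$0\le D(f)-\langle\hat u,f\rangle\le\langle u(f)-\hat u,f-\hat f\rangle .$$
The claim follows because $\Phi(x-z)-\Phi\{(1-\epsilon)x-\epsilon-z\}\to0$ uniformly in $x\ge0$ as $\epsilon\to0$. ∎

## 3 Differential shape constraints

Let $\mathcal X=[0,1]^d$ and $H=L^2(\mathcal X)$. The word *smooth* means $C^\infty$ on the closed cube. Consider
$$Lf(x)=\sum_{|j|\le m}A_j(x)\,\partial^jf(x),$$
where the $A_j$ are smooth, symmetric $\ell\times\ell$ matrix functions. The null is
$$\mathcal C=\{f\in H:Lf\succeq0\text{ in the sense of distributions on }(0,1)^d\}.$$
Thus, writing $L^*$ for the formal adjoint,
$$-L^*G\in\mathcal C^\circ\quad\text{for every smooth }G\succeq0\text{ with compact support in }(0,1)^d.\tag{3}$$

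Coordinatewise monotonicity corresponds to $Lf=\operatorname{diag}(\partial_1f,\ldots,\partial_df)$, and convexity to the Hessian. Positivity, supermodularity and subharmonicity also have this form. Block-diagonal operators give combinations such as "increasing and concave".

We assume *strict feasibility*: some smooth $q$ has $Lq\succ0$ on $\mathcal X$. This holds in all the examples. Multiplying $Lf$ on both sides by $(Lq)^{-1/2}$ changes neither $\mathcal C$ nor the orders of the zeros of $\det Lf$, so we take $Lq=I$.

For $f\in C^m$, let $\lambda_f(x)$ be the least eigenvalue of $Lf(x)$. For such $f$ and for $v\in\mathcal C^\circ$, define
$$Q_f=\det Lf,\qquad\delta(f)=\max\{0,-\min_x\lambda_f(x)\},\qquad M(v)=-\langle v,q\rangle\ge0 .$$
If $e\in C^m$, then $\|Le\|_\infty\,q\pm e\in\mathcal C$, where matrices carry the operator norm. Therefore
$$|\langle v,e\rangle|\le\|Le\|_\infty M(v),\qquad v\in\mathcal C^\circ.\tag{4}$$

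Let $\|\cdot\|_{C^s}$ be the usual norm for integer $s$ and the Hölder norm otherwise. Put $B_s(f_0,\epsilon)=\{f:\|f-f_0\|_{C^s}\le\epsilon\}$. We take $a_n=\log n$ and any pilot with values in $C^m$ such that, for all $s>m$, $B<\infty$ and $\epsilon>0$,
$$\sup_{\|f\|_{C^s}\le B}\operatorname{pr}_f\left\{\|\hat f-f\|_{C^m}>n^{\epsilon-(s-m)/(2s+d)}\right\}\to0.\tag{5}$$
Appendix A constructs one. The resulting projection test is denoted $\phi^*$. It does not depend on $f_0$ or $s$.

## 4 Asymptotic properties of the tests

### 4.1 Finite-dimensional alternatives

The mechanism is easiest to see when the alternatives form a parametric family. In this subsection $\mathcal C$ is any closed convex cone. A *unit normal* at $f_0\in\mathcal C$ is a unit vector $v\in\mathcal C^\circ$ with $\langle v,f_0\rangle=0$.

**Theorem 1.**

*(a) Let $K$ be a compact subset of a finite-dimensional subspace $E\subset H$, and suppose that no point of $K\cap\mathcal C$ has a unit normal. Let the pilot be the orthogonal projection of $U$ onto $E$. If $a_n\to\infty$ slowly enough, the projection test has vanishing regret on $K$.*

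*(b) If $f_0\in\mathcal C$ has two distinct unit normals $v_1,v_2$, no valid sequence has vanishing regret on the triangle with vertices $f_0$, $f_0+v_1$, $f_0+v_2$.*

*Proof.* Let $\Pi_E$ be the projection onto $E$, and set
$$\omega(\rho)=\sup\{\|\Pi_Eu(g)\|:\operatorname{dist}(g,K)\le\rho,\ D(g)\le2\rho\},$$
with $\sup\emptyset=0$. Take $\rho_j\to0$ and corresponding $g_j$. Along a subsequence, $g_j\to f_0\in K\cap\mathcal C$ and $u(g_j)$ converges weakly to some $v\in\mathcal C^\circ$. Then $\langle v,f_0\rangle=\lim D(g_j)=0$, which forces $v=0$. Since $E$ is finite-dimensional, it follows that $\omega(\rho)\to0$ as $\rho\to0$.

Choose $a_n\to\infty$ with $a_n=o(n^{1/4})$ and $a_n\omega(n^{-1/4})\to0$. The error $e=\hat f-f$ lies in $E$ and has norm $O_P(a_nn^{-1/2})$. If $D(f)\le n^{-1/4}$, then with probability tending to one the left side of (2) is at most $2\omega(n^{-1/4})\|e\|=o_P(n^{-1/2})$. Otherwise it is at most $2\|e\|=o_P\{D(f)\}$. This proves (a).

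For (b), the alternative $f_0+n^{-1/2}v_i$ has $D=n^{-1/2}$ and $u=v_i$. Apply Lemma 2 of Appendix B. ∎

In finite dimensions every boundary point has a normal. In $L^2$ this is false. For example, $(x-1/2)^3$ is a limit of non-monotone cubics, yet the monotone cone has no unit normal there. The optimal directions at nearby alternatives concentrate on shrinking intervals, so they are almost orthogonal to the error of a smooth estimate.

### 4.2 Smooth alternatives: finite type versus flat

We return to the setting of Section 3. Say that a smooth $f_0$ has *finite type* if there is no point of $\mathcal X$ at which $Q_{f_0}$ and all its derivatives vanish. The main result follows.

**Theorem 2.** *Let $L$ be strictly feasible and let $f_0$ be smooth.*

*(a) If $f_0$ has finite type, there are $s<\infty$ and $\epsilon>0$ such that*
$$R_n\{\phi^*,B_s(f_0,\epsilon)\}\to0 .$$
*Hence $\phi^*$ has vanishing regret on every compact subset of $C^\infty(\mathcal X)$ whose members have finite type.*

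*(b) If $f_0\in\mathcal C$ does not have finite type, then for all $s,\epsilon>0$ and every valid sequence of tests,*
$$\liminf_nR_n\{\phi,B_s(f_0,\epsilon)\}\ge1-\alpha .$$

A test that ignores the data has regret at most $1-\alpha$. So the best limiting regret is either zero or no better than that of a coin.

Finite type is the usual case. It is an open condition in $C^\infty$. For operators with constant coefficients, every analytic $f_0$ with $Q_{f_0}\not\equiv0$ has finite type. Such functions are dense, as one sees by perturbing a polynomial by a small multiple of a strictly feasible polynomial. For convexity, the only analytic exceptions are the functions whose Hessian is singular everywhere.

The value of $s$ supplied by the proof of Theorem 2 is large. For the simplest kind of contact with the boundary it can be determined exactly.

**Condition N.** The operator $L$ is strictly feasible, has constant coefficients, and contains only derivatives of order $m$. The function $f_0\in\mathcal C$ is smooth. The determinant $Q_{f_0}$ has at least one zero, and each zero is interior and has nonsingular Hessian.

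For monotonicity, an example is $f_0=t_1^3/3+\sum_{i>1}(t_1t_i^2+t_i)$ with $t_i=x_i-1/2$.

**Theorem 3.** *Assume Condition N.*

*(a) If $s>m+2$, then $R_n\{\phi^*,B_s(f_0,\epsilon)\}\to0$ for some $\epsilon>0$.*

*(b) If $s=m+2$, then $\liminf_nR_n\{\phi,B_s(f_0,\epsilon)\}>0$ for every $\epsilon>0$ and every valid sequence.*

*(c) If $0<s<m+2$, this lower limit is at least $1-\alpha$.*

The proofs are in Appendices C and D. In both, (4) takes the place of weak convergence in Theorem 1, and the work is to bound $M(\hat u)$ without computing a projection.

Under Condition N, a violation of depth $\delta$ lies at distance of order $\delta^{(2m+4+d)/4}$ from the null. It becomes detectable at depth
$$\delta_n=n^{-2/(2m+4+d)}.$$
The pilot estimates $Lf$ at essentially the rate $n^{-(s-m)/(2s+d)}$. This is smaller than $\delta_n$ precisely when $s>m+2$, and the dimension cancels from the comparison.

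### 4.3 Calibration at the flat function

Call a test *shift-monotone* if $\phi(Y+g)\le\phi(Y)$ for all $g\in\mathcal C$. This is the usual reason that calibration at $f=0$ controls size. It holds whenever the statistic is a nondecreasing function of contrasts $Y(v)$ with fixed $v\in\mathcal C^\circ$, as in Dümbgen and Spokoiny (2001) and Akakpo et al. (2014). Bayes tests need not have this property.

**Theorem 4.** *Assume Condition N.*

*(a) There is $c>0$ with the following property. For all $s,\epsilon>0$ and every valid shift-monotone sequence, there are $f_n\in B_s(f_0,\epsilon)$ with $D(f_n)\ge c(\log n/n)^{1/2}$ for large $n$ and $\limsup_nE_{f_n}\phi_n\le\alpha$.*

*(b) Let $\Pi_n(\cdot\mid Y)$ be posteriors on $C^m$. Suppose that for some $\eta_n=o(\delta_n)$,*
$$\Pi_n\{g:\|L(g-f)\|_\infty>\eta_n\mid Y\}\to0$$
*in probability under $f$, uniformly over $f=f_0-tq$ with $0\le t\le1$. If $\liminf c_n>0$, the test that rejects when $\Pi_n(\mathcal C\mid Y)<c_n$ has size tending to one.*

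On the neighbourhood in Theorem 3(a), $\phi^*$ has power tending to one whenever $n^{1/2}D(f_n)\to\infty$. The logarithmic loss in (a) is therefore avoidable.

Part (b) covers calibration at the flat function for any such posterior that satisfies $\Pi_n(\mathcal C\mid Y)\to1$ under $f=0$, since the calibrated threshold then tends to one.

## 5 Experiments revisited

### 5.1 Description of the benchmark

Scott, Shively and Walker simulate $y_i=f(i/100)+\varepsilon_i$ for $i=1,\ldots,100$, with normal errors, $\sigma=0.1$ and $\alpha=0.05$. We use Table 1 of the arXiv version dated April 2014. Two of their non-monotone curves are
$$f_5(x)=x/5-0.1\,e^{-50(x-1/2)^2},\qquad f_7(x)=x+1-0.25\,e^{-50(x-1/2)^2}.$$
We do not claim that their priors satisfy the hypothesis of Theorem 4(b). Proposition 1, however, applies exactly, with $H=\mathbb R^n$ and $\langle f,g\rangle=n^{-1}\sum f_ig_i$.

### 5.2 Results

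Replacing $f_5(i/100)$ by $0.027$ for $14\le i\le55$ gives a nondecreasing sequence, and the squared changes sum to less than $0.0124$. Replacing $f_7(i/100)$ by $1.25$ for $27\le i\le50$ does the same, with a sum less than $0.0053$. This bounds $\Delta=n^{1/2}D(f)/\sigma$, and hence the envelope.

| Curve | Bound on $\Delta$ | Bound on envelope | Smoothing | Gauss | MoM | Baraud | Akakpo |
|---|---|---|---|---|---|---|---|
| $f_5$ | 1.12 | 0.30 | 0.95 | 0.85 | 0.90 | 0.24 | 0.25 |
| $f_7$ | 0.73 | 0.18 | 0.92 | 0.91 | 0.47 | 0.01 | 0.04 |

*Table 1. Bounds for level-0.05 tests, followed by the reported powers of the three Bayesian spline tests and two multiscale tests. Monte Carlo standard errors are at most 0.05.*

All three Bayesian tests exceed the envelope by a wide margin. By the Neyman–Pearson lemma, a test with power $\pi$ at $f$ has size at least $\Phi\{\Phi^{-1}(\pi)-\Delta\}$. Taken at face value, the reported powers imply sizes of at least about $0.75$, $0.73$ and $0.56$. The flat function is thus far from least favourable for these tests. The multiscale tests respect the bound, but at $f_7$ their reported power is below the nominal level.

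## 6 Discussion

The projection statistic also measures the size of a violation. Since $\langle\hat u,f\rangle\le D(f)$, the quantity
$$V(\hat u)-z\sigma n^{-1/2}(1+a_n^{-2})^{1/2}\|\hat u\|$$
is a lower confidence bound for $D(f)$, with coverage at least $1-\alpha$ for every $f\in H$ and every $n$.

A user concerned about flat alternatives may combine $\phi^*$ with a multiscale test of level $\alpha_n\to0$, running $\phi^*$ at level $\alpha-\alpha_n$. Theorems 2(a) and 3(a) are unaffected.

Our optimality results are asymptotic and concern white noise of known variance. We have not treated multivariate discrete designs or unknown error laws. The pilot below is chosen for its short analysis, and we make no claim about its performance at sample sizes like that of Section 5.

## Appendix A. Further detail on the pilot

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, or on $f$ within the class under discussion. Hölder seminorms use the maximum norm on $\mathcal X$, so that $\|g\|_{C^s}\le(d+1)\|g\|_{C^{s'}}$ for $s\le s'$.

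The construction follows Nemirovski (1985). Put $\tau_n=\sigma n^{-1/2}(\log n)^2$. Say that $g$ *fits* if
$$\left|U(1_S)-\int_Sg\right|<\tau_n|S|^{1/2}$$
for every dyadic cube $S$ of volume $|S|\ge1/n$. Let $\hat s$ be the largest member of $\{m+i/n:1\le i\le n^2\}$ for which some $g$ with $\|g\|_{C^{\hat s}}\le\log n$ fits. Let $\hat f$ be such a $g$, and set $\hat f=0$ if there is none. For measurability, take the first fitting member of a fixed countable subset of the ball that is dense in the supremum norm.

To prove (5), let $\|f\|_{C^s}\le B$ and fix $s'\in(m,s)$. There are at most $2n$ cubes, so a Gaussian union bound shows that $f$ fits with probability tending to one, uniformly in $f$. On that event, for large $n$, we have $\hat s\ge s'$. Thus $e=\hat f-f$ has $\|e\|_{C^{s'}}\le C\log n$, and its average over any dyadic cube of side $h\ge n^{-1/d}$ is at most $2\tau_nh^{-d/2}$ in absolute value.

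Fix a power of two $N\ge s'$, and divide a cube into $N^d$ equal subcubes. A polynomial of degree less than $s'$ with zero average on each subcube is zero. Indeed, its iterated integral from a corner has degree at most $N$ in each variable and vanishes on a product grid of $(N+1)^d$ points. The largest absolute subcube average is therefore a norm on these polynomials.

Apply equivalence of norms to the Taylor polynomial of $e$ on each dyadic cube of side $Nh$. After rescaling and adding the remainder,
$$\|e\|_{C^m}\le Ch^{-m}\left(\tau_nh^{-d/2}+h^{s'}\log n\right).$$
Taking $h\asymp n^{-1/(2s'+d)}$ and $s'$ close to $s$ gives (5).

## Appendix B. Two lower bounds

Suppose that $w_1,\ldots,w_J$ are orthogonal and $n^{1/2}\|w_i\|/\sigma\le\Delta$. Under any $g$, the likelihood ratios of the $g+w_i$ are independent, with mean one and variance at most $e^{\Delta^2}$. Applying the Cauchy–Schwarz inequality to their average gives the standard bound
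$$\min_iE_{g+w_i}\phi\le E_g\phi+(e^{\Delta^2}/J)^{1/2}.\tag{6}$$

**Lemma 1.** *Let $f_0\in\mathcal C$. Suppose that for every fixed $J$ and all large $n$ there are orthonormal $v_1,\ldots,v_J\in\mathcal C^\circ$ such that $n^{1/2}\langle v_i,f_0\rangle\to0$ and $n^{-1/2}\|v_i\|_{C^s}\to0$. Then every valid sequence has $\liminf_nR_n\{\phi,B_s(f_0,\epsilon)\}\ge1-\alpha$ for all $\epsilon>0$.*

*Proof.* Fix $\Delta>0$. The functions $f_i=f_0+\Delta\sigma n^{-1/2}v_i$ eventually lie in the ball, and (1) gives $n^{1/2}D(f_i)/\sigma\ge\Delta-o(1)$. By (6), the lower limit of the regret is at least $\Phi(\Delta-z)-\alpha-(e^{\Delta^2}/J)^{1/2}$. Let $J\to\infty$ and then $\Delta\to\infty$. ∎

**Lemma 2.** *Let $f_0\in\mathcal C$. Suppose that $f_1,f_2$, depending on $n$, satisfy*
$$\|f_i-f_0\|\le Cn^{-1/2},\qquad D(f_i)\ge cn^{-1/2},\qquad\|u(f_1)-u(f_2)\|\ge c .$$
*Then every valid sequence has $\liminf_nR_n(\phi,\{f_1,f_2\})>0$.*

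*Proof.* Suppose that the regret tends to zero along a subsequence. Put
$$g_i=Pf_i,\qquad\Delta_i=n^{1/2}D(f_i)/\sigma,\qquad\xi_i=n^{1/2}Y\{u(f_i)\}/\sigma,\qquad N_i=1(\xi_i>z).$$
The likelihood ratio of $f_i$ to $g_i$ is $\Lambda_i=\exp(\Delta_i\xi_i-\Delta_i^2/2)$. Let $k_i$ be its value at $\xi_i=z$. Then
$$E_{g_i}\big(|N_i-\phi_n|\,|\Lambda_i-k_i|\big)=\{\beta_n(f_i)-E_{f_i}\phi_n\}+k_i(E_{g_i}\phi_n-\alpha)\le o(1).$$
The $\Delta_i$ stay in a compact subset of $(0,\infty)$, and $\xi_i$ is standard normal under $g_i$. Hence $N_i-\phi_n\to0$ in probability under $g_i$.

Since $\|g_i-f_0\|\le\|f_i-f_0\|\le Cn^{-1/2}$, contiguity gives the same convergence under $f_0$. Thus $\operatorname{pr}_{f_0}(N_1\ne N_2)\to0$. But under $f_0$ the pair $(\xi_1,\xi_2)$ is Gaussian with bounded means, unit variances and correlation at most $1-c^2/2$. So this probability is bounded away from zero, a contradiction. ∎

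## Appendix C. Proof of Theorem 2

### C.1 Notation and preliminary lemmas

Let $f_0$ have finite type. By compactness, there is $k\ge1$ such that $\max_{|j|\le k}|\partial^jQ_{f_0}|$ is bounded away from zero on $\mathcal X$. Choose a ball $\mathcal B$ about $f_0$ in $C^{2m+k+1}$ on which the same holds uniformly for $Q_f$. Put $b=1+m+d/2$.

**Lemma 3.** *For $f\in\mathcal B$ and $t>0$,*
$$D(f)\ge c\,\delta(f)^b,\qquad\operatorname{Leb}\{|Q_f|\le t\}\le Ct^{1/k}.$$

*Proof.* Suppose that $\delta=\delta(f)>0$. Since $Lf$ is uniformly Lipschitz, there are a unit vector $\nu\in\mathbb R^\ell$ and a cube in $\mathcal X$ of side $w=c\delta$ on which $\nu^TLf\,\nu\le-\delta/2$. Let $\varphi$ be a fixed nonzero, nonnegative smooth bump, rescaled to lie inside that cube. By (1) and (3),
$$D(f)\ge\frac{-\int\varphi\,\nu^TLf\,\nu}{\|L^*(\varphi\nu\nu^T)\|}\ge\frac{c\,\delta w^d}{w^{d/2-m}}=c\,\delta w^{m+d/2}.\tag{7}$$
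This gives the first bound.

The second is a standard sublevel estimate; compare Carbery et al. (1999). It suffices to consider small $t$. Directional derivatives of order $i$ determine all partial derivatives of that order, and derivatives of $Q_f$ up to order $k$ are uniformly Lipschitz. We can therefore cover $\mathcal X$ by a bounded number of cubes, on each of which either $|Q_f|\ge c$, or $|\partial_\theta^iQ_f|\ge c$ for some unit vector $\theta\in\mathbb R^d$ and some $1\le i\le k$.

Cubes of the first kind contribute nothing. In a cube of the second kind, suppose that $\{|Q_f|\le t\}$ meets a line parallel to $\theta$ in a set of length $\mu>0$. That set contains $i+1$ points at mutual distances at least $\mu/i$. The mean value theorem for divided differences gives $c\le2^it(\mu/i)^{-i}$, so $\mu\le Ct^{1/k}$. Fubini's theorem completes the proof. ∎

The next lemma is the quantitative form of the weak convergence used in Theorem 1.

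**Lemma 4.** *Let $\rho>0$ be sufficiently small, and let $f\in\mathcal B$ have $\delta(f)\le\rho$. If $v\in\mathcal C^\circ$, $\|v\|\le1$ and $\langle v,f\rangle\ge-\rho$, then*
$$M(v)\le C\rho^{1/\{2k(m+2)\}}.$$

*Proof.* Put $t=\rho^{1/(m+2)}$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Set $\chi=\chi_0(Q_f/t)$. Then $\|L(\chi q)\|_\infty\le Ct^{-m}$, and $L(\chi q)=0$ where $|Q_f|<t$.

Where $|Q_f|\ge t$, every eigenvalue of $Lf$ has absolute value at least $ct$, because the eigenvalues are bounded. They are also at least $-\rho>-ct$. Hence $Lf\succeq ctI$ there. For a small constant $c'>0$, it follows that
$$f+\rho q-c't^{m+1}\chi q\in\mathcal C.$$
Pairing this function with $v$ gives
$$-c't^{m+1}\langle v,\chi q\rangle\le-\langle v,f\rangle-\rho\langle v,q\rangle\le C\rho .$$
So $-\langle v,\chi q\rangle\le Ct$. By Lemma 3, $|\langle v,(1-\chi)q\rangle|\le Ct^{1/(2k)}$. Adding the two bounds proves the lemma. ∎

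### C.2 Proof of theorem

**$f_0$ has finite type.** Put $\gamma=1/\{8bk(m+2)\}$. Choose $s\ge2m+k+1$ so large that $(s-m)/(2s+d)>(1-\gamma)/2$, and choose $\epsilon$ with $B_s(f_0,\epsilon)\subset\mathcal B$. By (5), the error $e=\hat f-f$ satisfies
$$\|e\|\le\|e\|_{C^m}\le n^{-(1-\gamma)/2}=o(n^{-1/4})$$
with probability tending to one, uniformly on this ball. Work on that event.

If $D(f)>n^{-1/4}$, the left side of (2) is at most $2\|e\|=o\{D(f)\}$.

If $D(f)\le n^{-1/4}$, Lemma 3 gives $\delta(f)\le\rho$ with $\rho=Cn^{-1/(4b)}$. Also $\langle u(f),f\rangle\ge0$ and $\langle\hat u,f\rangle\ge-\|e\|\ge-\rho$. Lemma 4 bounds both $M\{u(f)\}$ and $M(\hat u)$ by $Cn^{-\gamma}$. By (4), the left side of (2) is at most $Cn^{-(1+\gamma)/2}$.

Proposition 2 now gives vanishing regret. The assertion about compact sets follows by taking a finite cover.

**$f_0\in\mathcal C$ does not have finite type.** Call a function *flat* at a point if it vanishes there together with all its derivatives. Let $Q_{f_0}$ be flat at $x_0$.

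Let $S_i(x)\ge0$ be the $i$th elementary symmetric function of the eigenvalues of $Lf_0(x)$. Each $S_i$ is smooth, with $S_0=1$ and $S_\ell=Q_{f_0}$. So there is $r\in\{0,\ldots,\ell-1\}$ such that $S_{r+1}$ is flat at $x_0$ and $S_r$ is not.

We use the Newton tensor (Reilly, 1973)
$$T=\sum_{i=0}^r(-1)^iS_{r-i}\,(Lf_0)^i,$$
which is a smooth matrix function. In an eigenbasis of $Lf_0(x)$ it is diagonal, and its $j$th entry is the $r$th elementary symmetric function of the eigenvalues other than the $j$th. Hence
$$T\succeq0,\qquad\operatorname{tr}T=(\ell-r)S_r,\qquad\operatorname{tr}(T\,Lf_0)=(r+1)S_{r+1}.$$

Let $F$ be the first nonzero homogeneous term in the Taylor series of $S_r$ at $x_0$, and let $N$ be its degree. It is nonnegative on the tangent cone of $\mathcal X$ at $x_0$. Being a nonzero polynomial, it is positive almost everywhere on that cone.

Given $J$, choose nonzero smooth $\varphi_1,\ldots,\varphi_J\ge0$ with disjoint compact supports in the interior of the cone. For small $h$, put
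$$\varphi_{i,h}(x)=\varphi_i\{(x-x_0)/h\},\qquad w_i=-L^*(\varphi_{i,h}T).$$
The $w_i$ have disjoint supports, lie in $\mathcal C^\circ$ by (3), and satisfy $\|w_i\|_{C^s}\le Ch^{-m-s}$. Since $Lq=I$,
$$\|w_i\|\,\|q\|\ge-\langle w_i,q\rangle=(\ell-r)\int\varphi_{i,h}S_r\ge ch^{N+d}.$$
On the other hand, $-\langle w_i,f_0\rangle=(r+1)\int\varphi_{i,h}S_{r+1}$ tends to zero faster than every power of $h$.

Take $v_i=w_i/\|w_i\|$ and $h=n^{-1/\{4(N+d+m+s)\}}$. Then $\|v_i\|_{C^s}\le Cn^{1/4}$ and $n^{1/2}\langle v_i,f_0\rangle\to0$. Lemma 1 proves (b). ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Notation and preliminary lemma

Assume Condition N. The degree-$m$ Taylor term of a strictly feasible function is itself strictly feasible. After multiplying $L$ on both sides by a constant matrix, we may therefore take $q$ to be a homogeneous polynomial of degree $m$ with $Lq=I$. This is the $q$ meant in Theorem 4(b).

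Fix a smooth $\psi$ on $\mathbb R^d$ that equals $q$ on the unit ball and vanishes outside the ball of radius two. Put
$$C_0=\|L\psi\|_\infty,\qquad p=(2m+4+d)/4>1,$$
so that $\delta_n^p=n^{-1/2}$.

**Lemma 5.** *For all $f$ in some $C^{m+2}$ ball about $f_0$,*
$$c\,\delta(f)^p\le D(f)\le C\,\delta(f)^p.$$

*Proof.* The zeros $x_j$ of $Q_{f_0}$ are nondegenerate minima, so there are finitely many.

The kernel of $Lf_0(x_j)$ is one-dimensional. Otherwise, compress $Lf_0(x)$ to a two-dimensional subspace of that kernel. The result is positive semidefinite and vanishes at the interior point $x_j$, so it is $O(|x-x_j|^2)$. By the Courant–Fischer theorem, two eigenvalues of $Lf_0(x)$ are $O(|x-x_j|^2)$. Then $Q_{f_0}=O(|x-x_j|^4)$, contradicting nondegeneracy.

The least eigenvalue is therefore a smooth function of the matrix near $Lf_0(x_j)$, and $\lambda_{f_0}$ has positive definite Hessian at $x_j$. Choose small disjoint balls $O_j\subset\mathcal X$ centred at the $x_j$. For $f$ close enough to $f_0$ in $C^{m+2}$, the function $\lambda_f$ is positive outside these balls and uniformly strongly convex on each. Its minimizer $x_j(f)$ over $O_j$ lies in the concentric ball of half the radius. With $\delta=\delta(f)$, which we may assume positive,
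$$\lambda_f(x)\ge-\delta+c_0|x-x_j(f)|^2,\qquad x\in O_j.$$

For the upper bound, put $w=\{(1+C_0)\delta/c_0\}^{1/2}$ and
$$\zeta_f(x)=\delta w^m\sum_j\psi\left\{\frac{x-x_j(f)}w\right\}.\tag{8}$$
If the $C^{m+2}$ ball is small enough, the $j$th summand is supported in $O_j$. Within distance $w$ of $x_j(f)$, we have $L\zeta_f=\delta I$. Elsewhere on the support, $\lambda_f\ge C_0\delta\ge\|L\zeta_f\|_\infty$. Hence $f+\zeta_f\in\mathcal C$, and
$$D(f)\le\|\zeta_f\|\le C\delta w^{m+d/2}\le C\delta^p.$$

For the lower bound, let $x^*$ be a global minimizer of $\lambda_f$, with unit eigenvector $\nu$. It is one of the $x_j(f)$. The function $\nu^TLf\,\nu$ has bounded second derivatives and an interior minimum equal to $-\delta$ at $x^*$. So it is at most $-\delta/2$ on a cube of side $c\delta^{1/2}$. Apply (7) with $w=c\delta^{1/2}$. ∎

### D.2 Proof of Theorem 3

**$s>m+2$.** By (5), $\eta=\|L(\hat f-f)\|_\infty=o_P(\delta_n)$ uniformly on $B_s(f_0,\epsilon)$. Put $t=\max\{\delta(f),\delta_n\}$. For small $\epsilon$ and large $n$, Lemma 5 applies to both $f$ and $f-tq$, and $\delta(f-tq)\le2t$.

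Let $v$ be either $u(f)$ or $\hat u$. By (4), $\langle v,f\rangle\ge-\eta M(v)$. Hence
$$(t-\eta)M(v)\le\langle v,f-tq\rangle\le D(f-tq)\le Ct^p.$$
It follows that $\eta M(v)=o_P(t^p)$. Lemma 5 also gives $t^p\le CD(f)+n^{-1/2}$. So (4) implies (2), and Proposition 2 proves (a).

**$s=m+2$.** Put $h=\delta_n^{1/2}$ and $e(x)=-\kappa h^{m+2}\psi\{(x-x_1)/h\}$. Fix $\kappa>0$ so small that $f_0+\tau e$ lies in both $B_s(f_0,\epsilon)$ and the ball of Lemma 5 for all $0\le\tau\le1$. We have $\|e\|\le Cn^{-1/2}$ and
$$\kappa\tau\delta_n\le\delta(f_0+\tau e)\le C_0\kappa\tau\delta_n.$$
Thus $c\tau^p\le n^{1/2}D(f_0+\tau e)\le C\tau^p$.

Write $u_\tau=u(f_0+\tau e)$. Since $\langle u_1,f_0\rangle\le0$,
$$\langle u_1,e\rangle\ge D(f_0+e)\ge cn^{-1/2}.$$
Since $\langle u_\tau,f_0+\tau e\rangle\ge0$, for $\tau\le1/2$ we have
$$\tau\langle u_\tau,e\rangle\le\langle u_\tau,f_0+2\tau e\rangle\le D(f_0+2\tau e)\le C\tau^pn^{-1/2}.$$
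Because $p>1$, a small fixed $\tau$ gives $\langle u_1-u_\tau,e\rangle\ge cn^{-1/2}$. So $\|u_1-u_\tau\|$ is bounded away from zero. Lemma 2, applied to $f_0+e$ and $f_0+\tau e$, proves (b).

**$s<m+2$.** Choose $h$ with $n^{-1/(2s+d)}\ll h\ll n^{-1/(2m+4+d)}$. Let $\nu$ span the kernel of $Lf_0(x_1)$. Take nonzero smooth $\varphi_1,\ldots,\varphi_J\ge0$ with disjoint compact supports, and put
$$w_i=-L^*\big[\varphi_i\{(\cdot-x_1)/h\}\,\nu\nu^T\big]\in\mathcal C^\circ.$$
Each $w_i$ is nonzero, since its inner product with $q$ is negative. By scaling, $\|w_i\|\asymp h^{d/2-m}$. Also $\nu^TLf_0\,\nu=O(|x-x_1|^2)$. The orthonormal functions $v_i=w_i/\|w_i\|$ therefore satisfy
$$|\langle v_i,f_0\rangle|\le Ch^{m+2+d/2}=o(n^{-1/2}),\qquad\|v_i\|_{C^s}\le Ch^{-s-d/2}=o(n^{1/2}).$$
Lemma 1 proves (c). ∎

### D.3 Proof of Theorem 4

**Shift-monotone tests.** Extend $f_0$ smoothly beyond $\mathcal X$. As $Lf_0\succ0$ on the boundary of the cube, all sufficiently small translates of $f_0$ lie in $\mathcal C$. Define $t_n$ by $t_n^p=(\kappa\log n/n)^{1/2}$, and put
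$$f_a=f_0(\cdot-a)-t_nq,\qquad|a|\le a_0.$$
For small $a_0$ and large $n$, these functions lie in $B_s(f_0,\epsilon)$ and in the ball of Lemma 5. They have $\delta(f_a)=t_n$, so $D(f_a)\ge c(\kappa\log n/n)^{1/2}$.

Let $\zeta_a$ be the correction (8) for $f_a$. It is supported within $Ct_n^{1/2}$ of the points $x_j+a$, and $n\|\zeta_a\|^2/\sigma^2\le C\kappa\log n$. Since $f_a+\zeta_a\in\mathcal C$, shift-monotonicity gives
$$E_{f_a}\phi_n\le E_{-\zeta_a}\phi_n.$$
For large $n$ we can choose $J\ge n^{d/(8p)}$ values of $a$ whose corrections have disjoint supports. Fix $\kappa$ with $C\kappa<d/(8p)$. Then (6), with $g=0$, shows that the least of the corresponding powers is at most $\alpha+o(1)$.

**Bayes tests.** Choose $t_n$ with $\eta_n<t_n=o(\delta_n)$, and put $f_n=f_0-t_nq$. Since $\delta(f_n)=t_n$, no $g\in C^m$ with $\|L(g-f_n)\|_\infty\le\eta_n$ belongs to $\mathcal C$. The test therefore rejects with probability tending to one under $f_n$.

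By Lemma 5, $n^{1/2}D(f_n)\to0$, so the total variation distance between the laws of $Y$ under $f_n$ and under $Pf_n$ tends to zero. The rejection probability at the null function $Pf_n$ also tends to one. ∎
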